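# From Polarization to Unanimity: Promotion, Suppression, and the Limits of Slight Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghtalab, Jackson, and Procaccia showed that agents who trade off error against complexity can polarize, and that biasing their data by α reduces their disagreement to γ. For VC dimension d, their bound on the required number of examples is O(d/(α²γ⁴)). We determine how far this can be improved, for finite input spaces of any size and classes with no hypothesis that is wrong everywhere. If the bias only promotes examples, as theirs does, the answer for small α and γ is Θ(d ln(1/γ)/(α²γ)). If it only suppresses examples, Ω(d/(α²γ)) are needed. If it does both, the dependence on γ disappears: agents who break ties in a common order can be made to learn *exactly the same hypothesis* from Õ(d/α²) examples, which is optimal up to logarithmic factors.

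## 1 INTRODUCTION

In 1927, Justice Brandeis wrote in *Whitney v. California* that, when time allows, the remedy for falsehood is "more speech, not enforced silence." A platform that wants its users to agree faces a similar choice. It can add material to their feeds, or it can withhold material from them. We ask how much agreement each instrument can buy, and how quickly.

We work in the Objective Cost Model of Haghtalab, Jackson, and Procaccia [4, 5], henceforth HJP. Two agents draw independent training sets from one realizable distribution. Each adopts a hypothesis that minimizes empirical error plus a complexity cost, and the two may disagree badly.

HJP prove that after a suitable bias of size α, O(d/(α²γ⁴)) examples bring the disagreement down to γ [4, Theorem 4.3]. They also prove a lower bound of Ω(d ln(1/γ)/α²) when d ≥ 1/γ [4, Theorem 4.6], and leave the gap open.

Both bounds grow as the agents are asked to agree more closely. But the lower bound requires d to grow as well, so it does not say what happens for fixed d as γ tends to zero. Could a slight bias produce outright unanimity, from a number of examples that does not depend on the size of the world?

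### 1.1 Our Results

We call a bias a *promotion* if it mixes extra examples into the distribution, and a *suppression* if it filters examples out. Labels are never changed. The table gives worst-case sample sizes at constant confidence, for sufficiently small α and γ. Input spaces are finite, no hypothesis is wrong everywhere, and tildes hide factors polylogarithmic in the displayed bound.

| Bias | Tie-breaking | Number of examples |
|---|---|---|
| Promotion only | common or arbitrary | Θ(d ln(1/γ)/(α²γ)) |
| Suppression only | common or arbitrary | Ω(d/(α²γ)) |
| Both | common order | Θ̃(d/α²), **even for γ = 0** |
| Both | arbitrary | Θ̃(d/α² + d/γ) |

HJP's bias is a promotion. The first row therefore says that, for their kind of intervention, γ⁻⁴ can be improved to γ⁻¹ ln(1/γ) and no further. By the first two rows, neither instrument alone can guarantee unanimity from a number of examples that depends only on d and α.

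Our main result is the third row, which says that the two together can. This is consistent with HJP's lower bound, because ln(1/γ) ≤ ln d in its range. The last row is a corollary. It determines the quantity that HJP bounded, up to logarithmic factors, and shows that its polynomial dependence on γ comes entirely from exact ties.

### 1.2 Related Work

The closest work is that of HJP, and we know of no published improvement of either of their bounds.

Replicable learning [8] also asks independent runs to return the same hypothesis. There the algorithm is designed and the distribution is unknown, whereas here the algorithm is fixed and a known distribution is perturbed. Even thresholds cannot be learned replicably from a number of examples independent of the domain size [2], which has motivated approximate notions [7]. Our main result shows that this obstacle is absent from HJP's model.

Mahloujifar, Diochnos, and Mahmoody [15] use concentration of measure to make an unlikely outcome of learning likely. Their attacker sees the training set before editing it. Our designer commits to one distribution before any data are drawn.

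The main proof borrows two tools from combinatorics. One is the spread lemma [1, 3], for which we adapt the resampling proof of Mossel et al. [17]. The other is hypercontractivity for global functions [10, 11], of which we prove a variant for subsampling. The first step counts outputs on a larger sample, as in [18]. The upper bound for promotion is a margin argument in the style of [16].

## 2 PRELIMINARIES

### 2.1 Instances and Agents

An *instance* consists of a finite input space $\mathcal X$, a class $\mathcal F\subseteq\{-1,+1\}^{\mathcal X}$ of VC dimension at most $d\ge1$, a complexity function $\phi:\mathcal F\to\mathbb R$, a target $f^*\in\mathcal F$, and a distribution $\mathcal D$ on $\mathcal X$. All examples are labeled by $f^*$. We write
$$E_f=\{x:f(x)\ne f^*(x)\},\qquad \mathrm{cost}_{\mathcal D}(f)=\mathcal D(E_f)+\phi(f),\qquad \Delta_{\mathcal D}(f,g)=\mathcal D(E_f\triangle E_g).$$
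We assume throughout that $-f^*\notin\mathcal F$. Otherwise $f^*$ and $-f^*$ could be tied on every training set.

An agent with $m$ examples, $N(x)$ of them at $x$, learns a minimizer of $N(E_f)/m+\phi(f)$. Under *common tie-breaking*, the instance includes a linear order on $\mathcal F$, and each agent takes the first minimizer. The order is irrelevant for generic $\phi$, since ties cannot occur unless two complexities differ by a rational number.

### 2.2 Interventions

A distribution $\widetilde{\mathcal D}$ is a *promotion* of size $\alpha$ if $\widetilde{\mathcal D}\ge(1-\alpha)\mathcal D$ pointwise. Equivalently, $\widetilde{\mathcal D}=(1-\alpha)\mathcal D+\alpha\mathcal P$ for some distribution $\mathcal P$. It is a *suppression* of size $\alpha$ if $\widetilde{\mathcal D}\le(1+\alpha)\mathcal D$.

Let $m^+(\alpha,\gamma,d)$ be the least $m_0$ for which every instance has a promotion of size $\alpha$ with the following property. For all $m\ge m_0$, two agents who draw $m$ examples each from $\widetilde{\mathcal D}$, and use common tie-breaking, have $\Delta_{\mathcal D}\le\gamma$ with probability at least $3/4$.

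Define $m^-$ in the same way for suppressions, and $m^\pm$ for all $\widetilde{\mathcal D}$ with $\|\widetilde{\mathcal D}-\mathcal D\|_1\le\alpha$. Finally, $m^{\rm any}$ is defined like $m^\pm$, except that every pair of minimizers must be within $\gamma$. This is HJP's formulation.

### 2.3 Probabilistic Tools

By Sauer's lemma, $\mathcal F$ labels $n$ inputs in at most $(n+1)^d$ ways. For a set family of VC dimension at most $d$ and $\epsilon,\nu\in(0,1/2)$, a sample of $O\big((d\ln(1/\nu)+\ln(1/\delta))/(\epsilon^2\nu)\big)$ or more examples from $\mathcal D$ satisfies, with probability $1-\delta$,
$$|N(A)/m-\mathcal D(A)|\le\epsilon(\mathcal D(A)+\nu)\quad\text{for all }A\text{ in the family}\tag{1}$$
[14]. For $\epsilon,p\le1/2$ and $\epsilon^2mp\ge3$, the reverse Chernoff bound [12] states that
$$\Pr[\mathrm{Bin}(m,p)\le(1-\epsilon)mp]\ge e^{-9\epsilon^2mp}.\tag{2}$$

Let $s$ have independent Poisson coordinates with means $\nu(x)$, and let $\mathbf e_x$ be the unit vector at $x$. The Mecke formula and the Poincaré inequality [13] state that
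$$\mathbb E[s(x)\psi(s-\mathbf e_x)]=\nu(x)\,\mathbb E\psi(s),\qquad \mathrm{Var}\,\psi(s)\le\mathbb E\sum_xs(x)\big(\psi(s)-\psi(s-\mathbf e_x)\big)^2.\tag{3}$$
For a vector $u$ we write $|u|=\|u\|_1$. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences.

## 3 ONE-SIDED INTERVENTIONS

**Theorem 3.1.** *For all $d\ge1$ and all $\alpha,\gamma>0$ below an absolute constant,*
$$m^+(\alpha,\gamma,d)\in\Theta\!\left(\frac{d\ln(1/\gamma)}{\alpha^2\gamma}\right)\qquad\text{and}\qquad m^-(\alpha,\gamma,d)\in\Omega\!\left(\frac{d}{\alpha^2\gamma}\right).$$
*The upper bound also holds under arbitrary tie-breaking.*

Intuitively, promotion is weak against many rival beliefs with different counterexamples, because it must divide its budget among them. Suppression is weak against a chain of ever simpler beliefs, because it cannot make the next simplification much more costly.

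Both hard instances use the uniform distribution on $\mathcal X=[d]\times[n]$, viewed as $d$ blocks of $n$ inputs. We call the restriction of the learned hypothesis to a block the agent's *choice* there. Let $\ell=m/(dn)$.

**Lemma 3.2.** *Suppose that in at least $9/10$ of the blocks no choice has probability above $0.6$. Then two agents disagree by more than $1/(10n)$ with probability greater than $1/4$.*

*Proof.* The expected fraction of blocks in which the choices differ is at least $0.9\cdot0.4=0.36$. This fraction therefore exceeds $0.1$ with probability at least $0.26/0.9>1/4$. Each such block contributes at least $1/(dn)$ to the disagreement. ∎

*Proof of Theorem 3.1.* For the lower bounds, set $n=\lfloor1/(10\gamma)\rfloor$.

*Lower bound for promotion.* Let $\mathcal F$ consist of $f^*$, with complexity $1$, and all hypotheses that err on exactly one input per block, with complexity $0$. Its VC dimension is at most $d$. In each block, the agent errs on a least-sampled input. Take $m=\lfloor dn\ln n/(2\cdot10^4\alpha^2)\rfloor$, and fix any promotion.

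The measure $\widetilde{\mathcal D}-(1-\alpha)\mathcal D$ has mass $\alpha$, so in at least $9/10$ of the blocks it has mass at most $10\alpha/d$. In such a block, at least $n/2$ inputs have probability at most $(1+20\alpha)/(dn)$.

Call $x$ *rare* if $N(x)<(1-2\alpha)\ell$. By (2) with $\epsilon=22\alpha$, each of these $n/2$ inputs is rare with probability at least $e^{-8712\alpha^2\ell}\ge n^{-1/2}$. Multinomial counts are negatively associated [9], so the block has no rare input with probability at most $e^{-\sqrt n/2}$.

On the other hand, each $N(x)$ dominates a binomial with mean $(1-\alpha)\ell$. By Chebyshev's inequality, a given $x$ is rare with probability at most $1/(\alpha^2\ell)$. If $x$ is chosen, then either it is rare or no input in its block is. This has probability below $0.6$ for large $n$, and Lemma 3.2 applies.

*Lower bound for suppression.* Now a hypothesis picks $t\in\{0,\dots,n-1\}$ in each block and errs on the first $t$ inputs there. The VC dimension is $d$. Let $\phi(f)=(1-40\alpha)(1-\mathcal D(E_f))$. In a block with counts $N_1,\dots,N_n$, the agent minimizes
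$$\sum_{i\le t}\big(N_i-(1-40\alpha)\ell\big).$$
Take $m=\lceil10^{-6}dn/\alpha^2\rceil$, and fix any suppression.

Choosing a given $t<n-1$ requires $N_{t+1}\ge(1-40\alpha)\ell$. This count is dominated by a binomial with mean $(1+\alpha)\ell$, and the threshold is within $0.1$ standard deviations of that mean. By the Berry–Esseen theorem, the probability is at most $0.54+O(\ell^{-1/2})\le0.6$.

It remains to consider $t=n-1$. In at least $9/10$ of the blocks, $(1+\alpha)\mathcal D-\widetilde{\mathcal D}$ has mass at most $10\alpha/d$. There $\sum_{i<n}N_i$ has mean at least $(1-20\alpha)(n-1)\ell$, while this choice requires it to be at most $(1-40\alpha)(n-1)\ell$. By Chebyshev's inequality, the probability is $O(1/(\alpha^2n\ell))=O(1/n)$. Lemma 3.2 applies again.

*Upper bound for promotion.* Let $f$ minimize $(1-\alpha/2)\mathcal D(E_f)+\phi(f)$. Obtain $\widetilde{\mathcal D}$ by multiplying $\mathcal D$ by $1-\alpha$ on $E_f$ and moving the freed mass to an input outside $E_f$. This is a promotion of size $\alpha$.

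For $g\in\mathcal F$, put $a=\widetilde{\mathcal D}(E_g\setminus E_f)$ and $b=\mathcal D(E_f\setminus E_g)$. Then $\Delta_{\mathcal D}(f,g)\le a+b$, and
$$\mathrm{cost}_{\widetilde{\mathcal D}}(g)-\mathrm{cost}_{\widetilde{\mathcal D}}(f)\ge a-(1-\alpha)b+(1-\tfrac\alpha2)(b-a)=\tfrac\alpha2(a+b).$$
Apply (1), with $\epsilon=\alpha/16$ and $\nu=\gamma$, to the families $\{E_g\setminus E_f\}_g$ and $\{E_f\setminus E_g\}_g$. The empirical cost difference is then at least $\frac\alpha2(a+b)-\frac\alpha{16}(a+b+2\gamma)$, which is positive when $a+b>\gamma/2$. Hence every minimizer, for either agent, is within $\gamma/2$ of $f$. ∎

## 4 TWO-SIDED INTERVENTIONS

**Theorem 4.1 (Main).** *Consider any instance with common tie-breaking, and any $\alpha\in(0,1]$. There are a distribution $\widetilde{\mathcal D}$ with $\|\widetilde{\mathcal D}-\mathcal D\|_1\le\alpha$ and a hypothesis $f\in\mathcal F$ such that:*

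1. *For every $\delta\in(0,1/2)$ and every $m\ge C\,\dfrac{d}{\alpha^2}\ln^8\dfrac{2d}{\alpha\delta}$, an agent with $m$ examples from $\widetilde{\mathcal D}$ learns $f$ with probability at least $1-\delta$.*
2. $\mathrm{cost}_{\mathcal D}(f)\le\min_{g\in\mathcal F}\mathrm{cost}_{\mathcal D}(g)+\alpha$.

A margin argument does not suffice here, since $f$ may have arbitrarily many rivals at arbitrarily small distance. Instead, we show that the agent's data are at least as favorable to $f$ as an average of small samples on which $f$ wins.

We first choose $f$ so that it wins on a small sample with some tiny probability (Section 4.2). We then show that almost every small sample can be repaired, by changing few points, so that $f$ wins on it (Section 4.3). Finally, we show that averaging over subsamples of the agent's data spreads these repairs evenly, so that a slight bias pays for all of them (Section 4.4).

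### 4.1 Setup

Let $\beta=\alpha/32$. Let $B\ge3$ and then $k\ge2$ be the least integers satisfying
$$(2/3)^B\le\eta:=\frac{\beta}{66B^2},\qquad 2L\le\beta\eta k,\quad\text{where }L:=d\ln(2k^2+1)+4.$$
Then $B\in O(\ln(2/\alpha))$ and $k\in O(d\alpha^{-2}\ln^3(2d/\alpha))$.

For $v\in\mathbb R_{\ge0}^{\mathcal X}$, let $A(v)$ be the first minimizer of $v(E_g)/k+\phi(g)$. The agent learns $A(kN/m)$. Each set $\{v:A(v)=f\}$ is defined by strict and weak linear inequalities, so it is *convex*. It is also *monotone*: it is closed under increasing $v$ off $E_f$ and decreasing $v$ on $E_f$.

Our small samples carry random weights, which are only a device of the proof. Let $\Pr[w=t]=2^{-t}$ for $t\in[B]$ and $\Pr[w=0]=2^{-B}$. Put $\mu=\mathbb Ew\in[1,2]$.

For $\lambda\in\mathbb R^{\mathcal X}_{\ge0}$, the Poisson process $\mathrm{Poi}(\lambda)$ has $\lambda(x)$ points over $x$ in expectation. Each point has an independent weight distributed as $w$, and a uniform tag in $[0,1]$ that keeps points distinct. For a finite set $U$ of points, $\overline U(x)$ denotes its total weight over $x$. Finally, let
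$$\lambda_0=(1-9\beta)k\mathcal D/\mu.$$

### 4.2 Choosing the Common Belief

**Lemma 4.2.** *There are $f\in\mathcal F$ and $c_0\in\mathbb N^{\mathcal X}$ with $|c_0|\le BL$ such that $\Pr[A(c_0+\overline T)=f]\ge e^{-L}$ for $T\sim\mathrm{Poi}(\lambda_0)$.*

*Proof.* Draw $W\sim\mathrm{Poi}(\frac{k^2}{k-1}\lambda_0)$. Let $T_1$ and $T_2$ independently keep each point of $W$ with probability $1/k$.

Among hypotheses that label the inputs of $W$ alike, only one can be output on a subset of $W$. Given $W$, there are thus at most $(|W|+1)^d$ possible outputs. Since $\mathbb E|W|\le2k^2$, Jensen's inequality gives
$$\Pr[A(\overline{T_1})=A(\overline{T_2})]\ge(2k^2+1)^{-d}\ge54e^{-L}.$$

The sets $T_1\setminus T_2$, $T_2\setminus T_1$ and $I=T_1\cap T_2$ are independent, and the first two have law $\mathrm{Poi}(\lambda_0)$. The size of $I$ is Poisson with mean at most $2$, so $\Pr[|I|>L]\le e^{2(e-1)-L}\le32e^{-L}$.

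Hence, for some value of $I$ with $|I|\le L$, the two outputs coincide with conditional probability at least $e^{-L}$. They are conditionally i.i.d., so some output $f$ has at least that probability. Take $c_0=\overline I$. ∎

Fix this $f$, and write $E=E_f$ and $K=\{v:A(v)=f\}$. Let $P(c,\lambda)=\Pr[c+\overline T\in K]$ for $T\sim\mathrm{Poi}(\lambda)$. Choose $c\in\mathbb N^{\mathcal X}$ and $0\le\lambda\le\lambda_0$ to maximize
$$\ln P(c,\lambda)-\eta\big(|c|+|\lambda_0-\lambda|\big).\tag{4}$$
The vector $c$ specifies what will be promoted, and $\lambda_0-\lambda$ what will be suppressed. The maximum exists by compactness, and it is at least $-2L$ by Lemma 4.2. Therefore
$$|c|+|\lambda_0-\lambda|\le2L/\eta\le\beta k.\tag{5}$$
By monotonicity, $\lambda=\lambda_0$ off $E$.

Call a set $U$ of points *good* if $c+\overline U\in K$. Let $G$ be $\mathrm{Poi}(\lambda)$ conditioned on being good. For $v\in\mathbb N^{\mathcal X}$, put $r(v)=P(c+v,\lambda)/P(c,\lambda)$. For $u=\sum_{i\le j}\mathbf e_{x_i}$, put $\hat r(u)=\mathbb E\,r(\sum_iw_i\mathbf e_{x_i})$, where the $w_i$ are independent copies of $w$.

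The next lemma says that a few extra points hardly affect the chance that $f$ wins.

**Lemma 4.3.** *For all $v\in\mathbb N^{\mathcal X}$, $r(v)\le e^{\eta|v|}$. For all $u\in\mathbb N^{\mathcal X}$ supported on $\operatorname{supp}\lambda$,*
$$|\hat r(u)-1|\le\eta(3B)^{|u|}.$$

*Proof.* The first claim follows by comparing $c$ with $c+v$ in (4). With $j=|u|$, it gives
$$\hat r(u)\le e^{\eta Bj}\le(1+2\eta B)^j\le1+\eta(3B)^j.$$

For the lower bound, monotonicity lets us discard the $x_i$ outside $E$. So assume that $j\ge1$ and all $x_i\in E$. For $v$ supported on $E$, monotonicity also gives
$$1-r(v)=\Pr[c+\overline G+v\notin K].$$
The derivative of $\ln P$ in $\lambda(x)$ is $\hat r(\mathbf e_x)-1$. Since $\lambda(x_i)>0$, optimality in (4) implies
$$\sum_{t=1}^B2^{-t}\big(1-r(t\mathbf e_{x_i})\big)=1-\hat r(\mathbf e_{x_i})\le\eta.$$

Let $\sigma=\sum_iw_i$. The vector $\sum_iw_i\mathbf e_{x_i}$ is a convex combination of the vectors $\sigma\mathbf e_{x_i}$. Convexity of $K$ and a union bound give
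$$1-r\Big(\sum_iw_i\mathbf e_{x_i}\Big)\le\sum_i\big(1-r(\sigma\mathbf e_{x_i})\big).$$
For $t\in[B]$ we have $\Pr[\sigma=t]\le(B+1)^{j-1}2^{-t}$. Since $\mathbb E(3/2)^w\le4$, we also have $\Pr[\sigma>B]\le4^j(2/3)^B\le4^j\eta$. Hence
$$1-\hat r(u)\le\eta\big(j(B+1)^{j-1}+4^j\big)\le\eta(B+6)^j\le\eta(3B)^j.\qquad∎$$

### 4.3 Repairing a Small Sample

Write $\int\psi(U)\,dU$ for $\sum_{j\ge0}\frac1{j!}\int\psi(\{\omega_1,\dots,\omega_j\})$, where each $\omega_i$ is integrated against the intensity measure of $\mathrm{Poi}(\lambda)$. For $T\sim\mathrm{Poi}(b\lambda)$ and $\psi\ge0$, the multivariate Mecke formula [13] reads
$$\mathbb E\sum_{U\subseteq T}\psi(U,T)=\int b^{|U|}\,\mathbb E\psi(U,T\cup U)\,dU.\tag{6}$$
In particular,
$$\mathbb E\sum_{U\subseteq G}\psi(U)=\int r(\overline U)\,\psi(U)\,dU.\tag{7}$$

Call a random finite set $Q$ *spread* if $\mathbb E\sum_{U\subseteq Q}\psi(U)\le\int2^{|U|}\psi(U)\,dU$ for all $\psi\ge0$. Since $e^{\eta B}\le2$, Lemma 4.3 shows that $G$ is spread. Any random subset of a spread set is spread.

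We need the spread lemma in a form that preserves the law of $Q$ and controls the unused points. The halving step in the proof is that of [17].

**Lemma 4.4.** *Let a random variable $\Theta$ determine a spread set $Q$. Let $\epsilon\in(0,1/2)$ and $J\ge C\ln^2(k/\epsilon)$. Then $\Theta$ can be coupled with $W,W'\sim\mathrm{Poi}(J\lambda)$ so that $W'$ is independent of $\Theta$, $W\subseteq Q\cup W'$, and $\Pr[Q\not\subseteq W]\le\epsilon$.*

*Proof.* We have $\mathbb E|Q|\le2k$. At a cost of $\epsilon/2$ in probability, replace $Q$ by $\emptyset$ whenever $|Q|>4k/\epsilon$.

Let $b=1000$. Starting from $W_0=W_0'=\emptyset$, we build couplings of $\Theta$ with $W_t,W_t'\sim\mathrm{Poi}(tb\lambda)$ such that:

- $W_t'$ is independent of $\Theta$;
- $W_t\subseteq Q\cup W_t'$;
- $Q_t=Q\setminus W_t$ is spread conditionally on $W_t$.

For the next round, draw a fresh $\Xi\sim\mathrm{Poi}(b\lambda)$ and put $V=Q_t\cup\Xi$. Let $(\widetilde\Theta,\widetilde W_t',\widetilde\Xi)$ be a conditionally independent copy of $(\Theta,W_t',\Xi)$ given $(W_t,V)$. The new coupling consists of $\widetilde\Theta$, $W_{t+1}=W_t\cup\Xi$ and $W'_{t+1}=\widetilde W_t'\cup\widetilde\Xi$.

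Resampling preserves the joint law with $(W_t,V)$. This gives the first property. It also gives $W_t\subseteq\widetilde Q\cup\widetilde W_t'$ and $\Xi\subseteq V=\widetilde Q_t\cup\widetilde\Xi$, and hence the second. The third holds because $Q_{t+1}=\widetilde Q_t\cap Q_t$ is a subset of $Q_t$, which is spread given $(W_t,\Xi)$.

To show that $Q_t$ shrinks, condition on $W_t$. Let $\pi$ be the density of $Q_t$ with respect to $dU$, and let $a=\Pr[Q_t\ne\emptyset]$. Spreadness says that $\int\pi(I\cup U)\,dU\le2^{|I|}$ for almost every $I$. By (6), the density of $V$ with respect to the law of $\Xi$ is
$$\Gamma(V)=\sum_{U\subseteq V}\pi(U)b^{-|U|},$$
and given $V$, we have $\widetilde Q_t=U$ with probability $\pi(U)b^{-|U|}/\Gamma(V)$.

As $\Gamma$ is a likelihood ratio, $\Pr[\Gamma(V)<1/10]\le1/10$. This probability is zero when $a\le0.9$, because $\Gamma\ge\pi(\emptyset)=1-a$. So it is always at most $a/9$.

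Given a nonempty $Q_t$, consider the terms of $\Gamma(V)$ with $|U\cap Q_t|>|Q_t|/2$. By (6), their expected sum is
$$\sum_{I\subseteq Q_t,\ |I|>|Q_t|/2}b^{-|I|}\int\pi(I\cup U)\,dU\le\sum_{i\ge1}4^i(2/b)^i\le\frac1{100}.$$
It follows that $\Pr[|Q_{t+1}|>|Q_t|/2]\le a/9+a/10\le a/4$.

Let $\sigma_t$ be the number of binary digits of $|Q_t|$, with $\sigma_t=0$ for the empty set. It is bounded by some $\sigma^*\in O(\ln(k/\epsilon))$, and
$$\mathbb E\sigma_{t+1}\le\mathbb E\sigma_t-\tfrac34\Pr[Q_t\ne\emptyset]\le\Big(1-\frac3{4\sigma^*}\Big)\mathbb E\sigma_t.$$
After $O(\ln^2(k/\epsilon))$ rounds, $\Pr[Q_t\ne\emptyset]\le\epsilon/2$. To reach intensity $J\lambda$, add one independent Poisson sample to both $W_t$ and $W_t'$. ∎

**Lemma 4.5 (Repair).** *Let $J\ge3B$ and $\epsilon$ be as in Lemma 4.4, and put $\tau=6\eta B/(J+1)$. Independent samples $T\sim\mathrm{Poi}(\lambda)$ and $W\sim\mathrm{Poi}(J\lambda)$ can be coupled with a good set $G'$ so that the following hold. Write $Z=T\cup W$ and $Y=(G'\triangle T)\cap Z$, and let $z(x)$ and $y(x)$ count their points over $x$.*

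1. $\Pr[G'\not\subseteq Z]\le\epsilon$.
2. *For each $x\in\operatorname{supp}\lambda$ there is a $[0,1]$-valued function $h_x$ such that*
$$\mathbb E[y(x)\mid z]=z(x)h_x(z-\mathbf e_x)\qquad\text{and}\qquad\mathbb E\,h_x(z+u)\le\tau2^{|u|}$$
*for all $u\in\mathbb N^{\mathcal X}$ supported on $\operatorname{supp}\lambda$.*

*Proof.* Draw $G$ independently of $T$, and let $V=T\cup G$. Given $V$, the set $G$ is uniform among the good subsets of $V$, and $T$ is uniform among their complements.

Order the subsets of $V$ by inclusion over $\mathcal X\setminus E$ and by reverse inclusion over $E$. The good subsets form an up-set, and their complements form a down-set. Increasing events in a cube are positively correlated [6], so given $V$, the law of $G$ stochastically dominates that of $T$. Such domination is realized by a monotone coupling [19]. We can thus draw $G'$, distributed as $G$ given $V$, that contains $T$ over $\mathcal X\setminus E$ and is contained in $T$ over $E$.

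The set $Q=G'\setminus T$ lies inside $G$, so it is spread given $T$. Apply Lemma 4.4 conditionally on $T$, with $\Theta=(G,G')$. Then $W$ is independent of $T$, and the first claim holds. Moreover, $Z\subseteq V':=V\cup W'$, where $W'$ is independent of $(T,G,G')$.

Define $h_x$ by the identity in the second claim. Fix $u=\sum_{i\le j}\mathbf e_{x_i}$, and let $\Lambda=\lambda(x)\prod_i\lambda(x_i)$. For $U\subseteq U'$, let $n(U,U')$ count the tuples of distinct points $(\omega,\omega_1,\dots,\omega_j)$ with $\omega\in U$ over $x$ and $\omega_i\in U'$ over $x_i$. Repeated use of (3) gives
$$\mathbb E\,n(Y,Z)=(J+1)^{j+1}\Lambda\,\mathbb Eh_x(z+u).$$

Over $x$, the sets $G'$ and $T$ are nested in a fixed direction. Also, $(G',V')$ has the law of $(G,V')$. Therefore
$$\mathbb E\,n(Y,Z)\le\mathbb E\,n(G'\triangle T,V')=\big|\mathbb E\,n(G,V')-\mathbb E\,n(T,V')\big|.$$
Split both counts according to the set $I$ of indices with $\omega_i\in G$, and write $u_I=\sum_{i\in I}\mathbf e_{x_i}$. The sets $G,T,W'$ are independent. By (7) and Lemma 4.3, the right side equals
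$$\Lambda\,\Big|\sum_{I\subseteq[j]}\big(\hat r(u_I+\mathbf e_x)-\hat r(u_I)\big)(J+1)^{j-|I|}\Big|\le6\eta B\,\Lambda\,(3B+J+1)^j.$$
Since $J\ge3B$, the second claim follows. ∎

### 4.4 Averaging the Repairs

Lemma 4.5 says that a point is rarely changed, even in the presence of any few other specified points. We now show that, as a consequence, its chance of being changed stays small given almost any large sample that contains $Z$.

**Lemma 4.6.** *Let $q\ge2$, and let $s$ have independent Poisson coordinates with total mean at most $e^q$. Obtain $z$ by keeping each unit of $s(x)$ independently with probability $\rho_x\le\rho$. Let $h$ be $[0,1]$-valued, with $\mathbb Eh(z+u)\le\tau2^{|u|}$ for all nonnegative integer vectors $u$, where $\tau\le1/2$. If $14q^2\rho\ln(1/\tau)\le1$, then*
$$\Pr\big[\mathbb E[h(z)\mid s]>11\tau\big]\le e^{-q}.$$

*Proof.* Replace $h$ by $\max(h,\tau)$, so that $h\ge\tau$ and $\mathbb Eh(z+u)\le2\tau2^{|u|}$. Let
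$$H_u(s)=\mathbb E[h(z+u)\mid s],\qquad M=\sup_u2^{-|u|}\|H_u\|_q\le1.$$
By Markov's inequality, it suffices to show that $M\le4\tau$. Fix $u$ and write $H=H_u$. Let $H^*(s)$ be the maximum of $H(s)$ and the values $H_{u+\mathbf e_x}(s-\mathbf e_x)$ with $s(x)\ge1$.

Given $s$, tilt the law of the kept units by the density $h(z+u)/H(s)\le1/\tau$. Under the tilted law, a unit at $x$ is kept with a probability $p_x$ satisfying
$$p_x=\rho_x\frac{H_{u+\mathbf e_x}(s-\mathbf e_x)}{H(s)},\qquad1-p_x=(1-\rho_x)\frac{H(s-\mathbf e_x)}{H(s)}.\tag{8}$$

Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Hence $\sum_xs(x)\,\mathrm{kl}(p_x\|\rho_x)\le\ln(1/\tau)$. We also have $\mathrm{kl}(p\|p')\ge(p-p')^2/(2\max(p,p'))$ and $\max(p_x,\rho_x)\le\rho H^*/H$. By (8), $H(s)-H(s-\mathbf e_x)=H(s)(p_x-\rho_x)/(1-\rho_x)$. Combining these facts,
$$\sum_xs(x)\big(H(s)-H(s-\mathbf e_x)\big)^2\le\frac{2\rho\ln(1/\tau)}{(1-\rho)^2}H(s)H^*(s).$$

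Equation (8) also gives $H(s-\mathbf e_x)\le H(s)/(1-\rho)$, and our assumption gives $(1-\rho)^{-q}\le2$. Apply the Poincaré inequality to $H^{q/2}$, followed by the mean value theorem and Hölder's inequality:
$$\mathrm{Var}(H^{q/2})\le q^2\rho\ln(1/\tau)\,\mathbb E[H^{q-1}H^*]\le\tfrac1{14}\|H\|_q^{q-1}\|H^*\|_q.$$
By Cauchy–Schwarz,
$$(\mathbb EH^{q/2})^2\le\mathbb EH\cdot\mathbb EH^{q-1}\le2\tau2^{|u|}\|H\|_q^{q-1}.$$
Adding the last two displays yields $\|H\|_q\le2\tau2^{|u|}+\|H^*\|_q/14$.

Finally, bound the maximum in $(H^*)^q$ by a sum and apply the Mecke formula. This gives $\mathbb E(H^*)^q\le(1+e^q2^q)(2^{|u|}M)^q$, so $\|H^*\|_q\le7\cdot2^{|u|}M$. As $u$ was arbitrary, $M\le2\tau+M/2$. ∎

*Proof of Theorem 4.1.* Define
$$\widetilde{\mathcal D}(x)=\begin{cases}(1-5\beta)\mu\lambda(x)/k,&x\in E,\\ \big((1+6\beta)\mu\lambda(x)+3c(x)\big)/k,&x\notin E.\end{cases}$$
By (5), its mass is at most $(1+6\beta)(1-9\beta)+3\beta\le1$. Put the remaining mass on any input outside $E$. Both $\mathcal D$ and $\widetilde{\mathcal D}$ dominate $(1-5\beta)\mu\lambda/k$, whose mass is at least $(1-5\beta)(1-11\beta)\ge1-16\beta$. Hence $\|\widetilde{\mathcal D}-\mathcal D\|_1\le32\beta=\alpha$.

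*Parameters.* Given $m$ and $\delta$, set
$$q=\ln(8m/\delta),\qquad R=\mu m/k,\qquad\epsilon=\frac{\delta\beta}{4BR},\qquad J=Cq^2.$$
Let $R_x=(1-4\beta)R$ on $E$ and $R_x=(1+4\beta)R$ off $E$, and let $\rho_x=(J+1)/R_x$.

The quantities $B$, $\ln(k/\epsilon)$ and $\ln(1/\tau)$ are all $O(q)$. The numerical conditions of Lemmas 4.5 and 4.6 therefore hold once $m\ge Ckq^5$, which follows from the assumed bound on $m$.

*A point of $K$.* Let $s$ have independent Poisson coordinates with means $R_x\lambda(x)$. Their total is at most $2m$. Thin $s$ at rates $\rho_x$ to obtain $z$, which then has means $(J+1)\lambda(x)$. Given $z$, draw $T,W,G'$ from their conditional law in Lemma 4.5, independently of $s$. Then
$$a(x):=\mathbb E[\overline T(x)\mid s]=\mu s(x)/R_x.$$

Let $\Psi_x(s)=\mathbb E[h_x(z)\mid s]$, and apply Lemma 4.6 to each $h_x$ on $\operatorname{supp}\lambda$. By the Mecke formula, except with probability $2me^{-q}=\delta/4$, every $x$ with $s(x)\ge1$ has $\Psi_x(s-\mathbf e_x)\le11\tau$. In that case, for all $x$,
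$$\mathbb E[\overline Y(x)\mid s]\le B\rho_xs(x)\cdot11\tau=66\eta B^2s(x)/R_x\le\beta a(x).$$
By Markov's inequality, except with probability $\delta/4$, we also have $p:=\Pr[G'\not\subseteq Z\mid s]\le\beta/(BR)$.

Fix $s$ with both properties, and let
$$v=\mathbb E[\,\overline{G'}\mid s,\ G'\subseteq Z\,].$$
Since $G'$ is good and $K$ is convex, $c+v\in K$.

When $G'\subseteq Z$, we have $|\overline{G'}(x)-\overline T(x)|\le\overline Y(x)$. Also, $\overline T(x)\le Bs(x)$ always. Consequently,
$$\begin{aligned}v(x)&\ge(1-\beta)a(x)-pBs(x)\ge(1-2\beta)a(x)\ge\frac km\,s(x)&&(x\in E),\\ v(x)&\le\frac{1+\beta}{1-p}\,a(x)\le\frac{1+3\beta}{1+4\beta}\cdot\frac km\,s(x)&&(x\notin E).\end{aligned}\tag{9}$$

*The agent's sample.* Generate the agent's examples as the first $m$ arrivals of a Poisson process with rates $m\widetilde{\mathcal D}(x)$. Since $\beta^2m\ge Cq$, the $m$th arrival occurs in $[1-\beta,1+\beta]$ except with probability $\delta/4$. By construction,
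$$(1+\beta)m\widetilde{\mathcal D}(x)\le R_x\lambda(x)\ \ \text{on }E,\qquad(1-\beta)m\widetilde{\mathcal D}(x)\ge R_x\lambda(x)+2mc(x)/k\ \ \text{off }E.$$
We can therefore couple the counts so that, on this event, $N\le s$ on $E$ and $N\ge s+s'$ off $E$. Here $s'(x)$ is Poisson with mean $2mc(x)/k$. Except with probability $|c|e^{-m/(4k)}\le\delta/4$, we have $s'(x)>mc(x)/k$ for every $x\notin E$ with $c(x)>0$.

Together with (9), this shows that with probability at least $1-\delta$,
$$kN/m\le c+v\ \text{ on }E,\qquad kN/m\ge c+v\ \text{ off }E,\tag{10}$$
and the second inequality is strict wherever $N(x)>0$. By monotonicity, $kN/m\in K$. That is, the agent learns $f$.

For the second claim, letting $m\to\infty$ shows that $f$ minimizes $\mathrm{cost}_{\widetilde{\mathcal D}}$. This cost differs from $\mathrm{cost}_{\mathcal D}$ by at most $\alpha/2$ for every hypothesis. ∎

### 4.5 Lower Bounds and the Role of Ties

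**Corollary 4.7.** *For all $d\ge1$ and all $\alpha,\gamma$ below an absolute constant,*
$$m^\pm(\alpha,\gamma,d)\in\widetilde\Theta\Big(\frac d{\alpha^2}\Big)\ \text{ for }\gamma\ge0,\qquad m^{\rm any}(\alpha,\gamma,d)\in\widetilde\Theta\Big(\frac d{\alpha^2}+\frac d\gamma\Big)\ \text{ for }\gamma>0.$$

*Proof.* The upper bound on $m^\pm$ is Theorem 4.1.

For $m^{\rm any}$, apply the theorem with an order that ranks hypotheses by increasing $\mathcal D(E_g)$. Suppose that (10) holds, and let $g$ be any empirical minimizer. At $c+v$, the cost of $g$ is at least that of $f$. By the strictness in (10), no example can then lie in $E_g\setminus E$.

By (1), once $m\ge Cd\ln(1/\gamma)/\gamma$, all such $g$ have $\widetilde{\mathcal D}(E_g\setminus E)\le\gamma/8$ with probability at least $0.99$. Since $\lambda=\lambda_0$ off $E$, we have $\widetilde{\mathcal D}\ge\mathcal D/2$ there, so $\mathcal D(E_g\setminus E)\le\gamma/4$. As $f$ is the first minimizer, $\mathcal D(E\setminus E_g)\le\mathcal D(E_g\setminus E)$. Thus every minimizer is within $\gamma/2$ of $f$.

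For the lower bounds, use the promotion instance of Theorem 3.1. With $n=\lfloor1/\gamma\rfloor$ and $m<d(n-1)/2$, more than half of the blocks contain two unsampled inputs, whatever the distribution. The first agent can break ties so as to differ from the second in all of these blocks. The disagreement then exceeds $1/n\ge\gamma$, so $m^{\rm any}\in\Omega(d/\gamma)$.

The bound $\Omega(d/\alpha^2)$ is essentially HJP's. To verify it under our conventions, take $n=2$ and $m=\lceil2\cdot10^{-6}d/\alpha^2\rceil$. In at least $9/10$ of the blocks, the $L_1$ change is at most $10\alpha/d$. There the difference between the two counts has mean at most $20\alpha\ell$ in absolute value, and variance at least $\ell$. By the Berry–Esseen theorem, neither choice has probability above $0.6$, and Lemma 3.2 applies. ∎

## 5 DISCUSSION

When agents break ties alike, exact agreement requires only a polylogarithmic factor more data than rough agreement, in the worst case. By a union bound, the same distribution makes a whole population unanimous, at a cost polylogarithmic in its size.

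This is not a recommendation of censorship. Our intervention substantially suppresses only inputs in $E$, and these are true counterexamples to the belief that it establishes. That belief has nearly optimal cost, but it need not be accurate. The result can equally be read as a warning about how little control over information is needed to remove all disagreement.

Several questions remain. We have not optimized the logarithmic factor in Theorem 4.1, and we have no matching upper bound for suppression alone. Moreover, our intervention solves the optimization problem (4) with full knowledge of the instance. It would be interesting to know whether unanimity can be engineered efficiently from samples and black-box access to an agent.

## REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194, 3.

[2] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell. 2023. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In *STOC*.

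[3] K. Frankston, J. Kahn, B. Narayanan, and J. Park. 2021. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* 194, 2.

[4] N. Haghtalab, M. O. Jackson, and A. D. Procaccia. 2019. Polarization through the lens of learning theory. Manuscript.

[5] N. Haghtalab, M. O. Jackson, and A. D. Procaccia. 2021. Belief polarization in a complex world: A learning theory perspective. *PNAS* 118, 19.

[6] T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

[7] M. Hopkins, R. Impagliazzo, and C. Ye. 2025. Approximate replicability in learning. arXiv:2510.20200.

[8] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. 2022. Reproducibility in learning. In *STOC*.

[9] K. Joag-Dev and F. Proschan. 1983. Negative association of random variables with applications. *Annals of Statistics* 11, 1.

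[10] P. Keevash, N. Lifshitz, E. Long, and D. Minzer. 2024. Hypercontractivity for global functions and sharp thresholds. *Journal of the AMS* 37.

[11] N. Keller, N. Lifshitz, and O. Marcus. 2023. Sharp hypercontractivity for global functions. arXiv:2307.01356.

[12] P. Klein and N. E. Young. 2015. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing* 44, 4.

[13] G. Last and M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.

[14] Y. Li, P. M. Long, and A. Srinivasan. 2001. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences* 62, 3.

[15] S. Mahloujifar, D. I. Diochnos, and M. Mahmoody. 2019. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. In *AAAI*.

[16] P. Massart and É. Nédélec. 2006. Risk bounds for statistical learning. *Annals of Statistics* 34, 5.

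[17] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. 2022. A second moment proof of the spread lemma. arXiv:2209.11347.

[18] T. Steinke and L. Zakynthinou. 2020. Reasoning about generalization via conditional mutual information. In *COLT*.

[19] V. Strassen. 1965. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 2.
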